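# THE PRICE OF DEPENDENCE: DIMENSION-FREE CERTIFICATES FROM INTERVENTION LOSS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For independent factors, intervention losses bound the off-factor variation of a frozen encoder through a fractional-cover linear program. We determine when this guarantee survives dependence, and at what cost. For an arbitrary joint law, let $\rho$ be the largest conditional maximal correlation between two blocks of factors given a third. If $\rho<1$, the same program, applied to a power of the action energies, certifies every covering design with constants that depend only on $\rho$. A cover of total weight $\tau$ therefore loses a factor polynomial in $\tau$, whatever the number of factors. The condition $\rho<1$ is already necessary for designs with two masks. The worst-case exponent of the polynomial is $(1+o(1))\rho^2$ as $\rho\to0$ and $\log_2\frac1{1-\rho}+O(1)$ as $\rho\to1$. It is positive for every $\rho>0$, so arbitrarily weak block dependence can make the Efron–Stein inequality fail by a power of the dimension. The certificates require known masks, a bound on $\rho$, and new target values that are conditionally independent of the old ones. They require no comparison with a product law.

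## 1 INTRODUCTION

Suppose an output of an encoder barely moves under every action that leaves its assigned factor alone. One would like to conclude that the output is nearly a function of that factor. Anonymous (2027) makes this inference exact for independent factors: the largest compatible error is the value of a fractional-cover linear program (LP).

Factors in collected data are usually correlated (Träuble et al., 2021). That paper reaches such data through a density ratio with a product reference experiment. The ratio can grow exponentially with the number of factors, even when the factors form independent, weakly correlated pairs. It remained unclear which dependent laws admit a certificate of their own, and how far the LP must be corrected for them.

We answer the first question completely and the second up to the asymptotics stated below. One coefficient governs both. The *block correlation* $\rho$ is the largest maximal correlation between two groups of factors, conditional on a third group. It determines exactly what two masks can certify. Our first theorem shows that two masks also decide the general case. If $\rho<1$, every fractional cover gives a certificate whose constant depends only on $\rho$ and the total weight $\tau$ of the cover. We assume no graph, density, convexity or finite alphabet.

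Our second result locates the dependence on $\tau$. Iterating the two-mask inequality suggests a loss of $\tau^{O(\rho)}$. Dimension-free bounds for additive functions suggest that small $\rho$ should cost only a constant. The true exponent lies between these guesses. For weak dependence the loss is at most
$$(1+o(1))\,\tau^{(1+o(1))\rho^2},\qquad \rho\to0,$$
uniformly in $\tau$, and the coefficient of $\rho^2$ cannot be lowered. The upper bound uses a potential in which first-order effects cancel across scales. The lower bound distributes a Gaussian feedback process among the factors by secret sharing.

## 2 RELATED WORK

For product laws, fractional-cover inequalities are classical (Efron & Stein, 1981; Caputo & Parisi, 2021). We take the certificate formulation and its validation procedure from Anonymous (2027).

For dependent laws, block factorization has been proved under structural hypotheses. These include spectral independence on bounded-degree graphs (Blanca et al., 2021), conditions on an interaction matrix (Caputo et al., 2025), and strong log-concavity (Ascolani et al., 2024). Spectral independence also gives polynomial bounds for uniformly random blocks. Guo & Pan (2027) remove the degree restriction for finite pairwise systems with bounded marginals and connected supports. They also show that their hypotheses do not suffice for many-body interactions. These results obtain constants free of $\tau$ for particular models. Ours concern arbitrary laws under a necessary hypothesis, and show that a power of $\tau$ is then unavoidable.

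Peyre (2010) derives spectral gaps from bounds on conditional correlations between individual sites. Il Idrissi et al. (2023) use the same subspace angles as we do, but require a $2^K\times2^K$ matrix built from them to be positive definite. Recursive use of two-block inequalities is standard for spin systems (Cesi, 2001; Chen, 2023).

We borrow the random-sign argument of Bradley (1992), the power trick of Aoki (1942) and Rolewicz (1957), and additive secret sharing (Ito et al., 1989). Our Gaussian process is modeled on the feedback scheme of Schalkwijk & Kailath (1966).

## 3 BLOCK CORRELATION AND THE PROTECTED ERROR

Let $C=(C_1,\dots,C_K)$ have an arbitrary law $Q$ on a product of standard Borel spaces. Fix one output $f\in L^2(Q)$ of a frozen encoder. Write
$$P_S=\mathbb E[\,\cdot\mid C_S],\qquad \Pi_T=\mathrm{Id}-P_{[K]\setminus T},\qquad \varphi(T)=\|\Pi_Tf\|^2=\mathbb E\operatorname{Var}(f\mid C_{-T}).$$
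The function $\varphi$ is increasing in $T$. For a nonempty set $I$ of forbidden factors, the protected error is $\mathcal R=\varphi(I)$. When $I=[K]\setminus\{j\}$, this is the squared distance from $f$ to the functions of $C_j$.

Action $a$ has a known mask $T_a\subseteq I$ and energy $e_a=\varphi(T_a)$. Suppose it starts from $C\sim Q$ and produces a state $C'$ that agrees with $C$ outside $T_a$ and is conditionally independent of $C$ given $C_{-T_a}$. Conditioning on $C_{-T_a}$ gives
$$e_a\le \mathbb E\,(f(C')-f(C))^2. \tag{1}$$
This includes setting the targets to constants, or drawing them from any fixed law. If they are redrawn from their conditional law under $Q$, then $e_a$ equals half the right side.

A *cover* is a vector $y\ge0$ with $\sum_{a:i\in T_a}y_a\ge1$ for all $i\in I$. Its *weight* is $\tau=\sum_ay_a\geq1$. Put
$$\mathcal C(u)=\min_{y\text{ a cover}}\sum_ay_au_a .$$
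For product laws, $\mathcal R\le\mathcal C(e)$, and this is optimal (Anonymous, 2027, Theorem 3).

The **block correlation** of $Q$ is
$$\rho(Q)=\max_{S,S'\subseteq[K]}\|P_SP_{S'}-P_{S\cap S'}\|. \tag{2}$$
It vanishes for product laws and is unchanged by invertible reparametrization of each factor.

**Proposition 1 (Two masks).** *For all $T,T'$ and $f$,*
$$(1-\rho(Q))\,\varphi(T\cup T')\le\varphi(T)+\varphi(T'). \tag{3}$$
*Unless $Q$ is a point mass, no larger constant works for all $T,T',f$.*

Many laws have block correlation bounded away from one in every dimension. For a strongly log-concave law whose potential has condition number $\kappa$, the two-block case of Ascolani et al. (2024), applied to the conditional laws, gives $\rho(Q)\le1-1/\kappa$. Multiplying any law by a density between $1/b$ and $b$ changes each $\varphi(T)$ by at most a factor $b$. By Proposition 1, it changes $1-\rho(Q)$ by at most a factor $b^2$.

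## 4 FROM TWO MASKS TO EVERY DESIGN

For $0\le\rho<1$, define
$$\chi=\frac{1+\rho}{1-\rho},\qquad \beta=\log_2\frac1{1-\rho},\qquad s=\frac1{1+\beta},\qquad \Lambda=\ln(50\chi^2).$$

### 4.1 A dimension-free certificate

**Theorem 2 (Certificate under dependence).** *Suppose $\rho(Q)\le\rho<1$ and the masks cover $I$. If $u_a\ge e_a$ for all $a$, then*
$$\mathcal R^{s}\le4\Lambda\;\mathcal C\big((u_a^s)_a\big). \tag{4}$$
*Consequently, every cover $y$ of weight $\tau$ satisfies*
$$\mathcal R\le(4\Lambda)^{1+\beta}\,\tau^{\beta}\sum_ay_au_a. \tag{5}$$

Inequality (3) for a single set function would not give this. Let $I$ consist of the nonzero vectors of $\mathbb F_2^d$, with masks $\{i:\langle a,i\rangle=1\}$. There is a cover of weight below two, but $d$ masks are needed to cover $I$ integrally. The least number of masks covering a set is thus a subadditive function that exceeds its LP bound by a factor of order $\log K$.

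The proof removes this logarithm by conditioning on overlaps. Several independent sparse sets become disjoint once their pairwise intersections are revealed, and those intersections form a still sparser set. The resulting recursion has a summable cost. Appendix A.2 gives the details.

Proposition 1 and Theorem 2 together give a characterization.

**Corollary 3 (Which laws can be certified).** *For a class of laws, with any numbers of factors, the following are equivalent. In (ii) and (iii), the constant must work for all laws in the class, all forbidden sets and all outputs.*

1. *The supremum of $\rho(Q)$ over the class is below one.*
2. *There is a constant $B$ with $\mathcal R\le B(e_1+e_2)$ whenever two masks cover $I$.*
3. *For each $\tau$ there is a constant $B_\tau$ with $\mathcal R\le B_\tau\sum_ay_ae_a$ for all covers of weight at most $\tau$.*

### 4.2 The exponent for weak dependence

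Let $\Gamma_\rho(\tau)$ be the least constant such that
$$\mathcal R\le\Gamma_\rho(\tau)\sum_ay_ae_a$$
for all $K$, all laws with $\rho(Q)\le\rho$, all forbidden sets and outputs, and all covers of weight at most $\tau$. The product theorem says that $\Gamma_0\equiv1$.

**Theorem 4 (Quadratic cost of weak dependence).** *For every $\eta>0$ there is $\rho_0>0$ such that, for all $\rho\le\rho_0$ and $\tau\ge1$,*
$$\Gamma_\rho(\tau)\le(1+\eta)\,\tau^{(1+\eta)\rho^2}. \tag{6}$$

For example, suppose actions are drawn with probabilities $p_a$ and each forbidden factor is targeted with probability at least $q$. Taking $y_a=p_a/q$ gives
$$\mathcal R\le(1+\eta)\,q^{-1-(1+\eta)\rho^2}\sum_ap_ae_a.$$
The product certificate is therefore accurate to a factor $1+o(1)$ whenever $\rho\to0$ and $\rho^2\log(1/q)\to0$.

The proof splits the output into an additive part and an orthogonal remainder. It measures the additive part by the sum of the squared norms of its terms. Under random refinement of the masks, this sum loses only $O(\rho^2)$, while the remainder gains a constant factor. Their interaction has order $\rho$ and is absorbed by completing a square (Appendix A.3).

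### 4.3 Laws that attain the exponent

**Theorem 5 (A power is unavoidable).** *Let $0<\rho<1$ and $h=-\ln(1-\rho^2)$. For every $0<\nu<h/(1+2h)$ there is $c>0$ with the following property. For every $K\ge2$, some law on $K$ factors with $\rho(Q)\le\rho$ has a nonconstant $f\in L^2(Q)$ satisfying*
$$\operatorname{Var}f\ \ge\ c\,K^{\nu}\sum_{i=1}^K\mathbb E\operatorname{Var}(f\mid C_{-i}). \tag{7}$$
*If $\rho>1/2$, the same holds with $c=1$ and $\nu=\beta-1$.*

Singleton masks have cover weight $K$, so these examples bound $\Gamma_\rho(K)$ from below. Adding an independent allowed factor leaves $\rho(Q)$ and both sides of (7) unchanged. Combining Theorems 2, 4 and 5 gives the following.

**Corollary 6 (The price of dependence).** *For $0<\rho<1$, the exponent $\alpha(\rho)=\limsup_{\tau\to\infty}\log\Gamma_\rho(\tau)/\log\tau$ satisfies*
$$\max\Big\{\frac h{1+2h},\ \beta-1\Big\}\le\alpha(\rho)\le\beta,\qquad\quad \lim_{\rho\to0}\frac{\alpha(\rho)}{\rho^2}=1.$$

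In particular, for no $\rho>0$ can the power $s$ in (4) be replaced by one, whatever constant is placed in front.

## 5 VALIDATION AND BLOCK SAMPLERS

The inequalities above are deterministic and hold for all covers at once. Suppose independent validation gives bounds $U_a$ that simultaneously exceed the right sides of (1) with probability $1-\delta$. The empirical Bernstein bounds in Anonymous (2027, Section 5) do this for bounded increments. On that event, (4) and (5) hold with $u=U$, and the cover may be chosen from the same data.

The results also apply to Gibbs samplers. If $\rho(Q)\le\rho<1$, a block sampler that updates every coordinate with probability at least $q$ has spectral gap at least $(q/4\Lambda)^{1+\beta}$. Theorem 5 shows that the single-site sampler can nevertheless have gap $O(K^{-1-\nu})$. The positive result has an entropy version.

**Corollary 7 (Two-block factorization of entropy).** *Let $Q$ have finite support. For $f\ge0$, put $\varphi(T)=\mathbb E\operatorname{Ent}(f\mid C_{-T})$. Suppose that, for some $0\le\rho<1$, the inequality $(1-\rho)\varphi(T\cup T')\le\varphi(T)+\varphi(T')$ holds for all $f,T,T'$. Then (4) and (5) hold for this $\varphi$, with $\Lambda$ replaced by a constant depending only on $\rho$.*

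## 6 DISCUSSION AND CONCLUSION

Intervention loss certifies separation of dependent factors uniformly in dimension, at bounded cover weight, exactly when block correlation stays below one. Dependence increases the cost of rarely tested factors by a power, and for weak dependence that power is asymptotically $\rho^2$.

Several limits remain. The bound on $\rho$ is a premise and is not inferred from the losses. The constant in Theorem 2 is explicit but conservative, and we have not computed the threshold $\rho_0$ in Theorem 4. We have not determined $\alpha(\rho)$ at intermediate values. The extremal laws have interactions of many orders, and structured models can behave better. As in the product case, a small protected error does not imply that the encoder retains information.

## A COMPLETE PROOFS

### A.1 Two blocks and sums over blocks

For disjoint $A,D$, let $W(A\mid D)$ be the range of the projection $P_{D\cup A}-P_D$. Since
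$$P_SP_{S'}-P_{S\cap S'}=(P_S-P_{S\cap S'})(P_{S'}-P_{S\cap S'}),$$
$\rho(Q)$ is the least $\rho$ such that, for all pairwise disjoint $A,B,D$,
$$|\langle u,v\rangle|\le\rho\|u\|\|v\|,\qquad u\in W(A\mid D),\ v\in W(B\mid D). \tag{8}$$
By enlarging $B$, it suffices to consider partitions $(A,B,D)$ of $[K]$.

*Proof of Proposition 1.* By monotonicity we may take $T,T'$ disjoint. Let $D$ be the complement of their union, and let $p,q$ project onto $W(T\mid D)$ and $W(T'\mid D)$. For $g=\Pi_{T\cup T'}f$,
$$\varphi(T)+\varphi(T')=2\|g\|^2-X,\qquad X=\|pg\|^2+\|qg\|^2 .$$
By (8), $X=\langle g,pg+qg\rangle\le\|g\|\sqrt{(1+\rho(Q))X}$. Hence $X\le(1+\rho(Q))\|g\|^2$, which proves (3).

Conversely, take unit vectors $u,v$ in these two spaces with $\langle u,v\rangle=c\ge0$. For $f=u+v$ we have $X\ge2(1+c)^2=(1+c)\|f\|^2$. This proves optimality when $\rho(Q)>0$. When $\rho(Q)=0$, take $T=[K]$ and $T'=\varnothing$. □

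Until Appendix A.4, assume $\rho(Q)\le\rho<1$.

**Lemma 8.** *Let $D,A_1,\dots,A_n$ be pairwise disjoint. For $a_i\in W(A_i\mid D)$ and $g\in L^2(Q)$,*
$$\chi^{-1}\sum_i\|a_i\|^2\le\Big\|\sum_ia_i\Big\|^2\le\chi\sum_i\|a_i\|^2, \tag{9}$$
$$\sum_i\|(P_{D\cup A_i}-P_D)g\|^2\le\chi\|g-P_Dg\|^2. \tag{10}$$

*Proof.* For $J\subseteq[n]$, put $u=\sum_{i\in J}a_i$ and $v=\sum_{i\notin J}a_i$. By (8), both $\|u+v\|^2$ and $\|u-v\|^2$ lie between $(1-\rho)(\|u\|^2+\|v\|^2)$ and $(1+\rho)(\|u\|^2+\|v\|^2)$. The average of $\|u-v\|^2$ over uniform $J$ is $\sum_i\|a_i\|^2$. This gives (9).

For (10), take $a_i=(P_{D\cup A_i}-P_D)g$. Then $\sum_i\|a_i\|^2=\langle g-P_Dg,\sum_ia_i\rangle$. Apply Cauchy–Schwarz and (9). □

### A.2 The dimension-free certificate

**Lemma 9 (Sparse sets reveal little).** *Let $n\ge1$ be an integer. If $T\subseteq I$ is random and $\Pr(i\notin T)\le1/(2n^2)$ for every $i\in I$, then*
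$$\mathbb E\varphi(T)\ge(1-2\chi/n)\,\mathcal R.$$

*Proof.* Put $D=[K]\setminus I$. For $S\subseteq I$, define the increasing function
$$\psi(S)=\|(P_{D\cup S}-P_D)f\|^2=\mathcal R-\varphi(I\setminus S).$$
Let $\lambda_n$ be the supremum of $\mathbb E\psi(S)$ over random sets whose inclusion probabilities are all at most $1/(2n^2)$.

Take independent copies $S_1,\dots,S_n$ of such a set. Let $M$ contain the indices that occur in at least two copies. Then
$$\Pr(i\in M)\le\frac{n^2}2\cdot\frac1{4n^4}=\frac1{2(2n)^2}.$$
The sets $S_t\setminus M$ are disjoint. Applying (10) with conditioning set $D\cup M$ gives
$$\frac1n\sum_{t=1}^n\big[\psi(S_t\cup M)-\psi(M)\big]\le\frac{\chi}{n}\mathcal R. \tag{11}$$
Therefore $\lambda_n\le\lambda_{2n}+\chi\mathcal R/n$. Also $\lambda_n\le|I|\mathcal R/(2n^2)\to0$, because $\psi(\varnothing)=0$. Summing the recursion gives $\lambda_n\le2\chi\mathcal R/n$. □

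*Proof of Theorem 2.* By (3) and the choice of $s$,
$$\varphi(T\cup T')^s\le2\max\{\varphi(T)^s,\varphi(T')^s\}.$$
Given sets $T_1,\dots,T_m$, choose $x_t>\varphi(T_t)^s$ and put $X=\sum_tx_t$. By Kraft's inequality, the sets can be placed at the leaves of a binary tree, with $T_t$ at depth at most $\lceil\log_2(X/x_t)\rceil$. Taking unions up the tree gives $\varphi(\bigcup_tT_t)^s\le2X$. Letting each $x_t$ decrease to $\varphi(T_t)^s$ yields
$$\varphi\Big(\bigcup_tT_t\Big)^s\le2\sum_t\varphi(T_t)^s. \tag{12}$$

Fix a cover $y$. Select each action independently with probability $1-e^{-\Lambda y_a}$, and let $T$ be the union of the selected masks. With $n=\lceil4\chi\rceil\le5\chi$, each $i\in I$ is missed with probability at most $e^{-\Lambda}\le1/(2n^2)$. Lemma 9 gives $\mathbb E\varphi(T)\ge\mathcal R/2$. Since $\varphi(T)\le\mathcal R$ and $s\le1$,
$$\tfrac12\mathcal R^s\le\mathbb E\varphi(T)^s\le2\Lambda\sum_ay_ae_a^s.$$
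This proves (4). Jensen's inequality gives $\sum_ay_au_a^s\le\tau^{1-s}(\sum_ay_au_a)^s$, and (5) follows. □

*Proof of Corollary 7.* Put $G(S)=\operatorname{Ent}(P_Sf)$, so that $\varphi(T)=G([K])-G([K]\setminus T)$. For disjoint $A,B,D$, apply the hypothesis to $P_{D\cup A\cup B}f$ and the masks $A$ and $[K]\setminus(D\cup A)$. Monotonicity of entropy under conditioning gives
$$G(D\cup A)+G(D\cup B)-2G(D)\le(1+\rho)\,[G(D\cup A\cup B)-G(D)].$$
Use $\psi(S)=\mathcal R-\varphi(I\setminus S)$ in the proof of Lemma 9. For $n=2^k$, iterating the last inequality bounds the left side of (11) by $b^k\mathcal R$, where $b=(1+\rho)/2$. Hence $\lambda_{2^k}\le b^k\mathcal R/(1-b)$. Choose $k$ to make this at most $\mathcal R/2$, and repeat the proof of Theorem 2 with $\Lambda=\ln(2\cdot4^k)$. □

### A.3 Weak dependence

Assume $\rho\le1/2$. Implicit constants depend only on the indicated parameters, and never on $K$, $Q$ or $f$.

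**An approximate functional calculus.** Let $A$ be partitioned into $A_1,\dots,A_n$, with empty parts allowed, and write $A_J=\bigcup_{c\in J}A_c$. On the range of $\Pi_A$, consider the projections $E_J=P_{[K]\setminus A_J}$. There $E_\varnothing=\mathrm{Id}$ and $E_{[n]}=0$, and (2) gives
$$\|E_JE_{J'}-E_{J\cup J'}\|\le\rho.$$

The functions $U\mapsto\mathbf 1\{U\cap J=\varnothing\}$, for $J\subsetneq[n]$, form a basis of the real functions on nonempty sets $U\subseteq[n]$. Send each of them to $E_J$ and extend linearly. This defines a map $p\mapsto\widehat p$ into self-adjoint operators, with
$$\|\widehat p\,\widehat q-\widehat{pq}\|=O_n(\rho)\|p\|_\infty\|q\|_\infty,\qquad\quad p\ge0\ \Longrightarrow\ \widehat p\succeq-O_n(\rho)\|p\|_\infty. \tag{13}$$
The first statement follows by expanding in the basis. The second follows by applying the first to $\sqrt p\cdot\sqrt p$.

**The potential.** For $A\subseteq[K]$, let $D=[K]\setminus A$. By (9), the sum of the spaces $W(\{i\}\mid D)$, $i\in A$, is closed and direct. Thus there is a unique decomposition
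$$\Pi_Af=a+r,\qquad a=\sum_{i\in A}a_i,\qquad a_i\in W(\{i\}\mid D), \tag{14}$$
with $r$ orthogonal to all these spaces. Define
$$\Psi_A(f)=\sigma^2+\|r\|^2,\qquad\sigma^2=\sum_{i\in A}\|a_i\|^2.$$
This is a quadratic form in $\Pi_Af$. By (9), it lies between $\chi^{-1}\|\Pi_Af\|^2$ and $\chi\|\Pi_Af\|^2$. Its bilinear form therefore satisfies
$$|\Psi_A(g,g')-\langle\Pi_Ag,\Pi_Ag'\rangle|\le(\chi-1)\|\Pi_Ag\|\|\Pi_Ag'\|. \tag{15}$$

**Lemma 10 (Half the factors miss most of the remainder).** *For $r$ in (14) and a uniformly random subset $B\subseteq A$,*
$$\mathbb E\|P_{D\cup B}r\|^2\le(1/3+O(\rho))\|r\|^2.$$

*Proof.* Write $V_S=P_{D\cup S}-P_D$ and $z=\mathbb E\|V_Br\|^2$. Note that $P_Dr=0$ and $V_{\{i\}}r=0$ for $i\in A$. The vector $G(B)=V_Br-V_{A\setminus B}r$ has mean zero. By (8), $\mathbb E\|G(B)\|^2\ge2(1-\rho)z$.

For $i\in A$ and $S\subseteq A\setminus\{i\}$, put $S'=A\setminus(S\cup\{i\})$ and $d_i^S=(V_{S\cup\{i\}}-V_S)r$. Then
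$$G(S\cup\{i\})-G(S)=d_i^S+d_i^{S'},\qquad P_{D\cup\{i\}}d_i^S=-V_{\{i\}}V_Sr.$$
Apply (8) with conditioning set $D\cup\{i\}$ to obtain
$$\|d_i^S+d_i^{S'}\|^2\le(1+\rho)\big(\|d_i^S\|^2+\|d_i^{S'}\|^2\big)+\|V_{\{i\}}V_Sr\|^2+\|V_{\{i\}}V_{S'}r\|^2.$$
For each $B$, inequalities (10) and (8) give
$$\sum_{i\in A\setminus B}\|d_i^B\|^2\le\chi\big(\|r\|^2-\|V_Br\|^2\big),$$
$$\sum_{i\in A\setminus B}\|V_{\{i\}}V_Br\|^2\le\chi\|V_{A\setminus B}V_Br\|^2\le\chi\rho^2\|V_Br\|^2.$$

The Poincaré inequality on the discrete cube states that $\mathbb E\|G\|^2\le\frac14\sum_i\mathbb E_S\|G(S\cup\{i\})-G(S)\|^2$, with $S$ uniform in $A\setminus\{i\}$. For any function $H$, we have $\sum_i\mathbb E_SH(i,S)=2\,\mathbb E_B\sum_{i\in A\setminus B}H(i,B)$. Combining these facts,
$$2(1-\rho)z\le\chi\big[(1+\rho)(\|r\|^2-z)+\rho^2z\big].$$
Solving for $z$ proves the lemma. □

**Lemma 11 (Random refinement).** *For every $\eta>0$ there is an even $n$ such that the following holds for all sufficiently small $\rho$. If the elements of $A$ are assigned independently and uniformly to $A_1,\dots,A_n$, then*
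$$\mathbb E\sum_{c=1}^n\Psi_{A_c}(f)\ge n^{-(1+\eta)\rho^2}\,\Psi_A(f).$$

*Proof.* Fix $0<\delta<1/20$, an even $n$, and for now a partition. Use (14), and put
$$L=\sum_c\Pi_{A_c},\qquad \ell=\langle r,Lr\rangle,\qquad w_c=E_{\{c\}}\sum_{i\in A_c}a_i,\qquad w=\sum_cw_c.$$
By (8) and (9), each $w_c$, and hence $w$, has norm $O_n(\rho)\sigma$.

*Step 1: expansion.* If $i\notin A_c$, then $\Pi_{A_c}a_i=0$. If $i\in A_c$, then $\Pi_{A_c}a_i$ belongs to $W(\{i\}\mid[K]\setminus A_c)$, and by (8) its squared norm is at least $(1-\rho^2)\|a_i\|^2$. Therefore
$$\sum_c\Psi_{A_c}(a)\ge(1-\rho^2)\sigma^2.$$
Next, $\sum_c\langle\Pi_{A_c}a,r\rangle=\langle a-w,r\rangle=-\langle w,r\rangle$ and $\sum_c\|\Pi_{A_c}a\|^2\le\chi\sigma^2$. Using (15) for the cross terms, we get
$$\begin{aligned}\sum_c\Psi_{A_c}(f)&\ge(1-\rho^2)\sigma^2-2\langle w,r\rangle-2(\chi-1)\sigma\sqrt{\chi\ell}+\chi^{-1}\ell\\&\ge\sigma^2-O_\delta(\rho^2)\sigma^2-2\langle w,r\rangle+(1-2\delta)\ell,\end{aligned} \tag{16}$$
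where the last line holds once $\chi^{-1}\ge1-\delta$.

*Step 2: the size of $w$ at each scale.* For $0<t\le1$, let $J$ contain each element of $[n]$ independently with probability $t$. Put $X_t=\mathbb E\|E_Jw\|^2$ and $w_J=\sum_{c\in J}w_c$. Since $E_Jw_J=E_J\sum_{i\in A_J}a_i$, (8) and (9) give
$$\mathbb E\|E_Jw_J\|^2\le\rho^2\chi t\sigma^2.$$
Because $w_c=E_{\{c\}}w_c$, we also have $\|E_{J\cup\{c\}}w_c-E_Jw_c\|\le\rho\|w_c\|$. Hence
$$\mathbb E\langle w,E_Jw_J\rangle=t\sum_c\mathbb E\langle w,E_{J\cup\{c\}}w_c\rangle\ge tX_t-tO_n(\rho^3)\sigma^2.$$
By Cauchy–Schwarz, the left side is at most $\rho\sigma\sqrt{\chi tX_t}$. It follows that
$$X_t\le\frac{\chi\rho^2\sigma^2}{t}+O_n(\rho^3)\sigma^2. \tag{17}$$

*Step 3: completing the square.* In the calculus (13), $L$ corresponds to $u=|U|$, and $\mathbb EE_J$ corresponds to $(1-t)^u$. Define $m(u)=(1-18\delta)(u-1)+\delta$. Applying (13) to $\sqrt m$ and $1/\sqrt m$ gives
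$$2\langle w,r\rangle\le\langle r,\widehat mr\rangle+\langle w,\widehat{1/m}\,w\rangle+O_{n,\delta}(\rho)\big(\|r\|^2+\|w\|^2\big). \tag{18}$$
For $1\le u\le n$ and a suitable constant $C_\delta$,
$$\begin{aligned}\frac{1-18\delta}{m(u)}&\le\frac1{u+1}+\frac{C_\delta}{(u+1)(u+2)}\\&\le\int_{1/n}^1(1-t)^u\,dt+\frac4n\Big(1-\frac1n\Big)^u+C_\delta\int_0^1t(1-t)^u\,dt.\end{aligned}$$
The second line uses $(1-1/n)^n\ge1/4$. By (13) and (17),
$$\langle w,\widehat{1/m}\,w\rangle\le\rho^2\sigma^2\Big[\frac{\ln n+4+C_\delta}{1-18\delta}+O_{n,\delta}(\rho)\Big].$$
Finally, $\langle r,\widehat mr\rangle=(1-18\delta)\ell-(1-19\delta)\|r\|^2$. Substituting (18) into (16) yields
$$\sum_c\Psi_{A_c}(f)\ge\Big(1-\rho^2\Big[\frac{\ln n}{1-18\delta}+O_\delta(1)+O_{n,\delta}(\rho)\Big]\Big)\sigma^2+16\delta\ell+\big(1-19\delta-O_{n,\delta}(\rho)\big)\|r\|^2. \tag{19}$$

*Step 4: averaging the partition.* Split $[n]$ into equal halves $J_1,J_2$. By (13),
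$$L\succeq\Pi_{A_{J_1}}+\Pi_{A_{J_2}}-O_n(\rho).$$
Each $A_{J_k}$ is a uniform subset of $A$. Lemma 10 therefore gives $\mathbb E\ell\ge(4/3-O_n(\rho))\|r\|^2\ge\frac54\|r\|^2$ for small $\rho$. The last two terms of (19) then have expectation at least $\|r\|^2$. Choosing $\delta$ small, then $n$ large, then $\rho$ small completes the proof. □

*Proof of Theorem 4.* Fix $0<\eta<1$ and put $\gamma=(1+\eta)\rho^2$. We first show that, for small $\rho$ and every $m$,
$$\varphi\Big(\bigcup_{t=1}^mT_t\Big)\le(1+\eta)\,m^{\gamma}\sum_{t=1}^m\varphi(T_t). \tag{20}$$
We may make the sets disjoint and treat each as a single factor, since grouping factors does not increase $\rho(Q)$. Let $A$ be the set of these $m$ factors.

Apply Lemma 11 repeatedly for $k$ rounds, where $m\le n^k\le nm$. The result is a uniform random assignment of $A$ to $n^k$ classes $B$, and
$$\mathbb E\sum_B\Psi_B(f)\ge(nm)^{-\gamma}\chi^{-1}\varphi(A).$$
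Iterating (3) gives $\Psi_B(f)\le\chi(1-\rho)^{1-|B|}\sum_{i\in B}\varphi(\{i\})$. For the class containing a fixed $i$, the variable $|B|-1$ is binomial with mean at most one. Hence $\mathbb E(1-\rho)^{1-|B|}\le e^{\rho/(1-\rho)}$. This proves (20) with prefactor $\chi^2e^{\rho/(1-\rho)}n^\gamma$, which tends to one as $\rho\to0$.

Now take a cover $y$ of weight $\tau$, and fix $0<\theta<1$. Draw each action an independent Poisson$(\theta y_a)$ number of times. Let $M$ be the total number of draws and $T$ the union of their masks. By (20), Poisson size-biasing and Jensen's inequality,
$$\mathbb E\varphi(T)\le(1+\eta)\,\theta\,\mathbb E(1+M)^\gamma\sum_ay_ae_a\le(1+\eta)\,\theta\,(2\tau)^\gamma\sum_ay_ae_a. \tag{21}$$

Each $i\in I$ belongs to $T$ with probability at least $\theta'=1-e^{-\theta}$. Fix an integer $n'$, and take $N$ independent copies $T^{(1)},\dots,T^{(N)}$ of $T$. Let $I_0$ contain the indices that occur in at least $(1-\eta)\theta'N$ copies. For $N\ge2n'^2/(\eta^2\theta')$, Chebyshev's inequality and Lemma 9 give
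$$\mathbb E\varphi(I_0)\ge(1-2\chi/n')\,\mathcal R.$$
The copies cut $I$ into at most $2^N$ parts. Apply (13) to this partition. A set that meets $I_0$ meets at least $(1-\eta)\theta'N$ of the copies, so
$$\frac1N\sum_{t=1}^N\varphi(T^{(t)})\ge(1-\eta)\theta'\varphi(I_0)-O_N(\rho)\,\mathcal R.$$
Take expectations and compare with (21). By choosing $\eta,\theta,1/n'$ small, then fixing $N$, and finally taking $\rho$ small, we make the factor in front of $\tau^\gamma\sum_ay_ae_a$ arbitrarily close to one. None of these choices depends on $\tau$. □

### A.4 Extremal laws

We use two standard facts. The maximal correlation of jointly Gaussian vectors is their largest canonical correlation (Kolmogorov & Rozanov, 1960). The maximal correlation across a finite collection of independent pairs is the largest maximal correlation of one pair (Witsenhausen, 1975).

**Lemma 12 (Sharing Gaussian variables).** *Let $Z=(Z_U)_{\varnothing\ne U\subseteq[K]}$ be jointly Gaussian vectors, and write $Z^S=(Z_U)_{U\subseteq S}$. Suppose that, for every partition $(A,B,D)$ of $[K]$, the canonical correlations of $Z^{D\cup A}$ and $Z^{D\cup B}$ given $Z^D$ are at most $\rho$, where $\rho>0$. Then there are factors $C_1,\dots,C_K$ with block correlation at most $\rho$ such that, for every $S$:*

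- *$Z^S$ is a function of $C_S$;*
- *the conditional law of $Z$ given $C_S$ is its conditional law given $Z^S$.*

*Proof.* Encode $Z_U$ by a Borel injection as a point $z_U\in\mathbb T=\mathbb R/\mathbb Z$. Draw independent uniform variables $t_U\in[0,1)$, and set
$$Y_U=(t_U,\ z_U+Nt_U^2)\in\mathbb T^2.$$
Then $Y_U$ determines $Z_U$. Given $Z_U$, the Fourier coefficient of $Y_U$ at $(k_1,k_2)\ne0$ has modulus
$$\Big|\int_0^1e^{2\pi i(k_1t+k_2Nt^2)}\,dt\Big|.$$
This is zero if $k_2=0$. Otherwise it is $O(N^{-1/2})$ uniformly, by van der Corput's second-derivative bound. Choose $N$ so that all these coefficients are at most $\rho$.

Independently for each $U$, split $Y_U$ into shares $(X_{U,i})_{i\in U}$ that are uniform in $\mathbb T^2$ subject to summing to $Y_U$. Put $C_i=(X_{U,i})_{U\ni i}$. Any proper subset of the shares of $U$ is uniform and independent of $Y_U$. Thus the law of $C_S$ given $Z$ depends only on $Z^S$, and $C_S$ determines $Z^S$. This proves both listed properties.

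Fix a partition $(A,B,D)$, and take $u\in W(A\mid D)$ and $v\in W(B\mid D)$. Write $u=u_1+u_2$ with $u_1=\mathbb E[u\mid Z,C_D]$, and similarly for $v$. Then $u_1$ is a function of $(Z^{D\cup A},C_D)$, and $v_1$ is a function of $(Z^{D\cup B},C_D)$. Both are centered given $C_D$. The Gaussian hypothesis gives $|\langle u_1,v_1\rangle|\le\rho\|u_1\|\|v_1\|$.

Given $(Z,C_D)$, the share vectors of different sets $U$ are independent. Only sets meeting both $A$ and $B$ create dependence between the two sides. For such a set, the $A$-shares and $B$-shares depend on each other only through their two sums. Each sum is uniform, and their total is a known translate of $Y_U$, independent of the first sum. The conditional expectation operator between the sums is a convolution followed by a reflection. Its norm on centered functions is the largest nontrivial Fourier coefficient, which is at most $\rho$.

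Witsenhausen's theorem now gives $|\langle u_2,v_2\rangle|\le\rho\|u_2\|\|v_2\|$. Adding the two bounds and applying Cauchy–Schwarz proves (8). □

For $d>0$, let $\pi_d$ be the law of a subset of $[K]$ containing each index independently with probability $1-e^{-d}$. Put $\mathcal O_T=\{U:U\cap T=\varnothing\}$. Then
$$\pi_d(\mathcal O_T)=e^{-|T|d}. \tag{22}$$

*Proof of Theorem 5, second assertion.* Here $\beta>1$. For $U\ne[K]$, define
$$\omega_U=K^\beta\,\frac{\int_0^\infty\pi_x(U)\,x^{\beta-1}\,dx}{\int_0^\infty e^{-x}x^{\beta-1}\,dx}.$$
By (22), $\sum_{U\in\mathcal O_T}\omega_U=(K/|T|)^\beta$ for nonempty $T$. In particular, $\omega_\varnothing=1$.

Let $f$ and the $\xi_U$ be independent standard Gaussians. Set $Z_{[K]}=f$, and set $Z_U=\sqrt{\omega_U}f+\xi_U$ for the other nonempty sets. For nonempty $T$, adding precisions gives
$$\operatorname{Var}(f\mid Z^{[K]\setminus T})=(|T|/K)^\beta.$$

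Consider a partition with $A,B$ nonempty, and put $x=|A|/(|A|+|B|)$. Given $Z^D$, the additional observations on the two sides are conditionally independent given $f$. Their only nonzero squared canonical correlation is therefore
$$(1-x^\beta)\big(1-(1-x)^\beta\big)\le\Big(1-\frac{x^\beta+(1-x)^\beta}2\Big)^2\le(1-2^{-\beta})^2=\rho^2.$$
Lemma 12 produces factors with $\operatorname{Var}f=1$ and $\varphi(\{i\})=K^{-\beta}$, as required. □

*Proof of Theorem 5, first assertion.* The hypothesis on $\nu$ says that $\nu<1/2$ and $\nu/(1-2\nu)<h$.

*Step 1: the feedback process.* Take a grid $d_1<\dots<d_n$ of spacing $\Delta$ on $[\varepsilon,1]$. Put
$$b_k^2=\Delta\,d_k^{-2-\nu},\qquad g_k^2=\Delta\,\nu^2d_k^{\nu},$$
with $b_k,g_k>0$. For independent standard Gaussians $\xi_{k,U}$, $U\subseteq[K]$, and $f_0=0$, define
$$Z_{k,U}=\xi_{k,U}+\sqrt{\pi_{d_k}(U)}\,g_kf_{k-1},\qquad f_k=f_{k-1}+b_k\sum_U\sqrt{\pi_{d_k}(U)}\,\xi_{k,U}.$$
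Let $Z_U=(Z_{k,U})_k$ and $f=f_n$. The system is triangular, so $f$ is a linear function of $Z$. We will apply Lemma 12 to the law conditioned on $Z_\varnothing=0$. Every $\mathcal O_T$ contains $\varnothing$, and Gaussian conditional covariances do not depend on the conditioned values. The calculations below therefore apply to that law.

Suppose the variables with $U$ in a family $\mathcal O$ are observed. Put $x_k=\pi_{d_k}(\mathcal O)$, and let $p_k$ be the variance of $f_k$ given the observations through level $k$. At level $k$ a sufficient statistic is $Y=\sqrt{x_k}\,g_kf_{k-1}+\zeta$, and
$$f_k=(1-x_kg_kb_k)f_{k-1}+b_k\sqrt{x_k}\,Y+b_k\sqrt{1-x_k}\,\zeta',$$
where $\zeta,\zeta'$ are independent standard Gaussians, independent of earlier levels. Consequently,
$$p_k=\frac{(1-x_kg_kb_k)^2\,p_{k-1}}{1+x_kg_k^2p_{k-1}}+b_k^2(1-x_k). \tag{23}$$
Conditioning level by level, the log-determinant of the covariance of all the observations is
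$$H(\mathcal O)=\sum_k\ln(1+x_kg_k^2p_{k-1})\ge0. \tag{24}$$

*Step 2: the scaling limit.* Take $\mathcal O=\mathcal O_T$ with $t=|T|\ge1$, so that $x_k=e^{-td_k}$. As $\Delta\to0$, (23) is a consistent one-step scheme for a smooth differential equation on $[\varepsilon,1]$. Its limit is $p(d)=t^{1+\nu}F(td)$, where
$$F'(x)=x^{-2-\nu}(1-e^{-x})-e^{-x}\Big(\frac{2\nu F(x)}{x}+\nu^2x^\nu F(x)^2\Big),\qquad F(t\varepsilon)=0. \tag{25}$$
The sum (24) converges to $\int_{t\varepsilon}^te^{-x}\nu^2x^\nu F(x)\,dx$.

The solution is positive after its starting point. The function $\overline F(x)=x^{-\nu}e^{2\nu x}/\nu$ is a supersolution. Indeed, $1-e^{-x}\le x$ bounds the right side of (25), evaluated at $\overline F$, by
$$x^{-1-\nu}-\frac{2\nu}x(1-x)\overline F\le\Big(2\nu-\frac\nu x\Big)\overline F=\overline F'.$$
By comparison, the solutions increase as the starting point decreases to zero. Their limit $F_*$ is independent of $t$ and satisfies $0<F_*\le\overline F$.

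Letting first $\Delta\to0$ and then $\varepsilon\to0$, we obtain
$$\operatorname{Var}(f\mid Z_U,\ U\in\mathcal O_T)\to t^{1+\nu}F_*(t),\qquad H(\mathcal O_T)\to H_*(t):=\int_0^te^{-x}\nu^2x^\nu F_*(x)\,dx. \tag{26}$$
The function $H_*$ is increasing, and $F_*\le\overline F$ gives $H_*\le\nu/(1-2\nu)$.

For $x\ge1$, (25) and $F\le\overline F$ also give
$$F'\ge-\big(2\nu e^{-x}+\nu e^{-(1-2\nu)x}\big)F.$$
The coefficient is integrable on $[1,\infty)$. Hence $F_*(K)\ge2cF_*(1)$ for some $c>0$ depending only on $\nu$.

*Step 3: the block correlation.* Fix a partition with $A,B$ nonempty. The blocks $D\cup A$ and $D\cup B$ hold the variables indexed by $\mathcal O_B$ and $\mathcal O_A$, whose intersection is $\mathcal O_{A\cup B}$. Let $\rho_l$ be the canonical correlations of these two families given their intersection. The Gaussian determinant formula gives
$$-\sum_l\ln(1-\rho_l^2)=H(\mathcal O_A)+H(\mathcal O_B)-H(\mathcal O_{A\cup B})-H(\mathcal O_A\cup\mathcal O_B).$$
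By (24), the last term can be dropped to obtain an upper bound. By (26), that upper bound converges to
$$H_*(|A|)+H_*(|B|)-H_*(|A|+|B|)\le H_*(|B|)\le\frac\nu{1-2\nu}<h.$$
For fixed $K$ there are finitely many partitions. Thus, for small enough $\varepsilon$ and then $\Delta$, every $\rho_l$ is at most $\rho$, and Lemma 12 applies.

For the resulting factors, (26) shows that
$$\frac{\operatorname{Var}f}{\sum_i\varphi(\{i\})}\longrightarrow\frac{K^{1+\nu}F_*(K)}{KF_*(1)}\ge2cK^\nu.$$
Hence (7) holds for small enough $\varepsilon$ and $\Delta$. □
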